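# Near-optimal communication for distributed nonsmooth convex optimization on every network with independent link failures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the accuracy attainable in $K$ rounds of lossy communication when $N$ members minimize an average of Lipschitz convex functions on a Euclidean space. The network is any connected graph whose links fail independently, with known probabilities. We give an algorithm in which one member polls the others. With $\kappa$ subgradient evaluations per member, its normalized expected error at that member is of order $\kappa^{-1/2}$ plus, up to logarithms, the mean error of polls lasting $0,\dots,K-1$ rounds. When packet length and dimension are unrestricted, the best choice of member and polls is nearly optimal on every such network: no linear-span algorithm improves on the second term by more than a factor $e^{O(\sqrt{\ln N})}\ln^{O(1)}(K+2)$.

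## 1. Introduction

Coordinated control schemes often require the members of a wireless network to minimize a sum of private costs in a limited time, which must be divided between computations and unreliable communications. Gautam et al. [1] studied this tradeoff for model predictive control. They placed $\eta$ averaging rounds in each iteration of distributed dual averaging [2]. Their main result (Proposition 3) bounds the expected error after $\kappa$ iterations, under independent link failures, by

$$\frac{2RL}{\sqrt\kappa}\sqrt{1+\frac{6\sqrt N\mu^{\eta/2}}{1-\mu^{\eta/2}}}.\tag{1}$$

Here $L$ is a Lipschitz constant, $R$ bounds the size of a minimizer, and $\mu=\lambda_2(\mathbb E W^2)$ for the random weight matrix $W$. For fixed $\eta$, the bound decays as $K^{-1/2}$ in the number $K=\eta\kappa$ of rounds.

On reliable networks, primal–dual methods achieve a communication term of order $1/K$ [3,4]. The optimal term is $RL\sqrt\chi/K$ for the worst graph with condition number $\chi$ [4]. It becomes $RL\chi/K$ for the worst time-varying network whose weights contract in every round [5]. Deterministic periodic schedules are treated in [6], and acceleration over random links has been studied for smooth costs [7]. To our knowledge, no earlier work determines the rate for a given network with random failures.

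In this paper, we determine that rate up to a subpolynomial factor. Let $\delta^*_t(o)$ be the least error with which member $o$ can linearly estimate a network average from the replies it collects within $t$ rounds of sending a query. Put $\Gamma^*(K)=\min_o\sum_{t<K}\delta^*_t(o)$. We replace (1) by

$$CRL\left(\frac1{\sqrt\kappa}+\ln^3(2\kappa)\,\frac{\Gamma^*(K)}K\right),$$

and we prove on every network the lower bound $RL\,\Gamma^*(K)/(K\,\Xi)$, with $\Xi=e^{C\sqrt{\ln N}}\ln^C(K+2)$. In the setting of [1], $\Gamma^*$ is at most $C\ln(2N)/(1-\mu)$. It can also be polynomially smaller than the time needed to compute one average. The main difficulty is that a general network has no distinguished member. We show that independence of the links nevertheless makes a single coordinator nearly optimal.

Unlike [1], we treat only the Euclidean norm. The lower bound uses the linear-span model of [4,5] and instances of high dimension. The best polls may need long packets, whereas the explicit bounds in Corollary 3 and Section 5 need only two vectors per packet. Constants are not optimized.

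The algorithm draws on dual averaging [8], inexact Moreau smoothing [9], accelerated variance reduction [10,11], multilevel estimation [12] and the multi-timescale proximal terms of [6]. The polling error is the semidefinite estimation criterion of [13]. The lower bound builds on the chain functions of [14,10], spread measures and thresholds [15,16], and ball growing [17].

Section 2 sets up the problem, and Section 3 gives the algorithm and its convergence. Section 4 proves the lower bound. Section 5 contains an example, and Section 6 concludes.

*Notations:* $C$ and $c$ are positive absolute constants that may change between occurrences. For vectors $a_1,\dots,a_N$, we write $\bar a$ for their mean and $P_{\mathcal B}$ for the orthogonal projection onto $\operatorname{span}\{a_r:r\in\mathcal B\}$.

## 2. Distributed optimization problem setup

### 2.1. Objective and communication model

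We consider $N\ge2$ members that minimize $h=\frac1N\sum_rh_r$ over a set $\mathcal V$. We let $v^*$ be a minimizer and write $\operatorname{gap}(v)=h(v)-h(v^*)$. We assume:

**A1** $\mathcal V$ is a compact convex subset of a Euclidean space, of diameter at most $R$. Each $h_r$ is convex and $L$-Lipschitz on $\mathcal V$. Member $r$ has a deterministic oracle that returns subgradients of $h_r$ of norm at most $L$.

**A2** The graph is undirected and connected. In each round, link $e$ is *open*, and carries a packet each way, with known probability $p_e>0$. These events are independent over links and rounds, and the costs do not depend on them.

With the quadratic proximal function, the condition on $R$ in [1] gives A1 up to a constant factor, after intersecting $\mathcal V$ with a ball.

A *tour* is a walk that in each round waits or crosses an open link. The *round-trip set* $\mathcal B_t(o)$ consists of the members visited by tours that start at $o$ and are back at $o$ after round $t$.

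### 2.2. Polls

In a *$t$-round poll*, a coordinator $o$ sends a query of at most two vectors, which determines a reply $a_r$ for each member. After $t$ rounds, $o$ holds $\hat a=\sum_r\omega_ra_r$. The vector $\omega$ depends only on the link outcomes in those rounds and vanishes outside $\mathcal B_t(o)$. The *error* $\delta$ of the poll is the supremum of $(\mathbb E\|\hat a-\bar a\|^2)^{1/2}$ over replies of any dimension with $\|a_r\|\le1$.

Let $\Sigma=\mathbb E(\omega-\mathbf 1/N)(\omega-\mathbf 1/N)^T$. Then $\delta^2$ is the maximum of $\operatorname{tr}(\Sigma X)$ over $X\succeq0$ with $X_{rr}\le1$. This program is strictly feasible, so duality gives a probability vector $\nu$ with $\Sigma\preceq\delta^2\operatorname{diag}(\nu)$. Hence, for all replies,

$$\mathbb E\|\hat a-\bar a\|^2\le\delta^2\sum_r\nu_r\|a_r\|^2.\tag{2}$$

If the members flood their labelled replies, $o$ receives exactly those of $\mathcal B_t(o)$ and may choose any coefficients on this set. The mean square error is convex in the coefficient rule and linear in the Gram matrix $X$. By the minimax theorem, the least error is given by

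$$\delta_t^*(o)^2=\max_{\|a_r\|\le1}\mathbb E\|\bar a-P_{\mathcal B_t(o)}\bar a\|^2,\tag{3}$$

as in [13]. It is attained because the error is coercive in the coefficients. It is nonincreasing in $t$ and at most 1.

## 3. Distributed optimization by polling

Fix a coordinator and a $t$-round poll for each $t$, with errors bounded by $1\ge\delta_0\ge\delta_1\ge\cdots$. Given integer budgets $K,\kappa\ge1$, put $\eta=K/\kappa$ and $\Gamma=\sum_{t<K}\delta_t$.

### 3.1. A multilevel algorithm

The algorithm runs stages $m=1,2,\dots$ as long as $7\cdot4^m\le\kappa$. Each stage starts from the previous output $w_0$, and the first starts anywhere in $\mathcal V$. In stage $m$, let $n=2^m$, and for $0\le\ell\le m$ let

$$t_\ell=\lfloor\eta n2^\ell/m\rfloor,\qquad\gamma_\ell=2^\ell\delta_{t_\ell}.$$

Let $\nu^\ell$ be the vector in (2) for the $t_\ell$-round poll. Set $b_0=1$, $b_1=\dots=b_m=1/m$, and

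$$A=1+43m^2\sum_\ell\gamma_\ell,\qquad\nu=\frac1A\Big(\frac{\mathbf 1}N+43m^2\sum_\ell\gamma_\ell\nu^\ell\Big),$$

$$\alpha=\frac{16AL}R,\qquad\lambda=\frac{2AR}{nL},\qquad\lambda_r=N\lambda\nu_r.$$

*Local computations.* Given $w\in\mathcal V$, member $r$ sets $v_1=w$. With $\sigma_i$ the oracle's answer at $v_i$, it computes

$$v_{j+1}=\arg\min_{v\in\mathcal V}\sum_{i\le j}i\Big[h_r(v_i)+\langle\sigma_i,v-v_i\rangle+\frac{\|v-w\|^2}{2\lambda_r}\Big],\quad j\le n,\tag{4}$$

and returns $u_r(w)=(w-v_{n+1})/\lambda_r$. For the points $w_k$ below, write $u_{r,k}=u_r(w_k)$, whether or not it is actually computed, and $g_k=\frac1N\sum_ru_{r,k}$.

*Items.* An *item* of level $\ell$ is a pair $I=(\ell,s)$, where $s\ge0$ is a multiple of $2^\ell$. Its parent is $(\ell+1,s')$. Here $s'=s$ if $2^{\ell+1}$ divides $s$, and otherwise $s'=s\pm2^\ell$ according to a fair coin.

Item $(0,s)$ has the interval $[s,s+1]$, and a parent's interval is the union of its children's intervals. The intervals of one level do not overlap. By induction, the interval $[i,j]$ of $(\ell,s)$ has $j\le s+2^\ell$. Polling the item means sending $(w_i,w_j)$ and requesting the replies $u_{r,j}-u_{r,i}$. We denote the result by $\hat a_I$ and the true mean by $\bar a_I$.

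*Schedule.* Round $i$ takes place at time $i$, and a stage consists of $2n$ steps of duration $\eta n$. The first $n$ steps contain a $t_m$-round poll of $u_r(w_0)$, with result $\hat g_\star$. The remaining steps are numbered $0,\dots,n-1$.

Each item with $s+2^{\ell+1}\le n$ is polled during steps $s+2^\ell,\dots,s+2^{\ell+1}-1$. Its coin is tossed when this period begins, lower levels first, so its interval is known in time. The $m$ levels use the rounds in cyclic order, which gives each poll at least $t_\ell$ rounds.

*Updates.* Define

$$\varphi_I(k)=(k-s)\mathbf 1_{\{k\ge s+2^{\ell+1}\}}-(k-s')\mathbf 1_{\{k\ge s'+2^{\ell+2}\}},\qquad\hat G_k=k\hat g_\star+\sum_I\varphi_I(k)\hat a_I.$$

Only polls completed before step $k$ enter $\hat G_k$. Let $\hat g_k=\hat G_k-\hat G_{k-1}$ and $x_0=w_0$. After step $k-1$, the coordinator finds $x_k$ and $w_k$ from

$$x_k=\arg\min_{x\in\mathcal V}\ \langle\hat g_k,x\rangle+\frac\alpha2\sum_{\ell:\,2^\ell\mid k}b_\ell\|x-x_{k-2^\ell}\|^2,\tag{5a}$$

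$$x_k-w_k=\frac n{16}\sum_{\ell:\,2^\ell\mid k}b_\ell(w_k-w_{k-2^\ell}).\tag{5b}$$

Equation (5b) makes $w_k$ a convex combination of points of $\mathcal V$. The stage outputs $\bar w=\frac1n\sum_{k=1}^nw_k$.

A stage costs each member at most $5n^2$ evaluations. All stages together therefore use at most $\kappa$ evaluations per member and $K/2$ rounds. The last output is flooded during the remaining rounds.

### 3.2. Convergence results

Let $F_r(w)=\min_{v\in\mathcal V}\{h_r(v)+\|v-w\|^2/(2\lambda_r)\}$. This Moreau envelope is convex with a $1/\lambda_r$-Lipschitz gradient, and $h_r-\lambda_rL^2/2\le F_r\le h_r$ on $\mathcal V$.

**Lemma 1.** *Let $\epsilon_r=8\lambda_rL^2/n$. For $w,w'\in\mathcal V$ and all $z$, we have $\|u_r(w)\|\le L$ and*

$$\langle u_r(w),w-z\rangle\ge F_r(w)-F_r(z)-\epsilon_r,\tag{6a}$$

$$\langle u_r(w),w-w'\rangle\ge F_r(w)-F_r(w')+\tfrac{\lambda_r}4\|u_r(w)-u_r(w')\|^2-2\epsilon_r.\tag{6b}$$

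**Proof.** Each $v_j$ is the projection of a point within $\lambda_rL$ of $w$, so $\|v_j-w\|\le\lambda_rL$.

Let $f_j$ be the quadratic minimized in (4), with $f_0=0$. Its modulus is $S_j/\lambda_r$, where $S_j=j(j+1)/2$. At the minimizer $v_j$ of $f_{j-1}$, the $j$th summand has value at least $jF_r(w)$ and a gradient of norm at most $2jL$. Hence
$$\min f_j\ge\min f_{j-1}+jF_r(w)-4\lambda_rL^2,$$
and $\min f_n/S_n\ge F_r(w)-\epsilon_r$.

The envelope of the averaged affine minorant in (4) is convex and lies below $F_r$. At $w$, it has value $\min f_n/S_n$ and gradient $u=u_r(w)$. This proves (6a).

Taking $z=w'-\lambda_r(\nabla F_r(w')-u)$ in (6a) and using smoothness gives
$$\langle u,w-w'\rangle\ge F_r(w)-F_r(w')+\tfrac{\lambda_r}2\|\nabla F_r(w')-u\|^2-\epsilon_r.$$
The case $w=w'$ gives $\frac{\lambda_r}2\|\nabla F_r(w')-u_r(w')\|^2\le\epsilon_r$. These two bounds imply (6b). □

**Proposition 2.** *Under A1 and A2, the coordinator's output $\hat v$ satisfies*

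$$\mathbb E\operatorname{gap}(\hat v)\le CRL\left(\frac1{\sqrt\kappa}+\ln^3(2\kappa)\frac\Gamma K\right).\tag{7}$$

*For another member, the bound increases by at most $RL$ times the probability that $\lfloor K/2\rfloor$ rounds of flooding fail to reach it.*

**Proof.** Consider one stage and condition on $w_0$. For a sequence $y$, put
$$\mathcal E(y)=\sum_{k=1}^n\sum_{\ell:\,2^\ell\mid k}b_\ell\|y_k-y_{k-2^\ell}\|^2.$$
Every integer interval in $[0,n]$ splits into at most $2m$ dyadic intervals. So, for non-overlapping intervals $[i,j]$,

$$\sum\|y_j-y_i\|^2\le2m^2\mathcal E(y).\tag{8}$$

Let $X^2=R^2+\mathbb E\mathcal E(x)$. For a probability vector $\pi$, let $Y(\pi)^2=\sum_r\pi_r\mathbb E\mathcal E(u_{r,\cdot})$.

*Step 1: the two updates.* The three-point inequality for (5a) telescopes on each level. Since $\sum_\ell b_\ell=2$,

$$\sum_k\langle\hat g_k,x_k-v^*\rangle\le\alpha R^2-\tfrac\alpha2\mathcal E(x).\tag{9}$$

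Next write $x_k-v^*=(w_k-v^*)+(x_k-w_k)$, and use (5b) and Lemma 1. With $F=\frac1N\sum_rF_r$ and $\epsilon=8\lambda L^2/n$, we obtain

$$\sum_k\langle g_k,x_k-v^*\rangle\ge\sum_k[F(w_k)-F(v^*)]+\frac n8[F(w_n)-F(w_0)]+\frac{n\lambda}{64}\sum_r\nu_r\mathcal E(u_{r,\cdot})-\Big(n+\frac{n^2}4\Big)\epsilon.$$

Since $h-\lambda L^2/2\le F\le h$ and $n\ge2$,

$$\mathbb E\sum_k\langle g_k,x_k-v^*\rangle\ge n\mathbb E\operatorname{gap}(\bar w)-\frac n8\operatorname{gap}(w_0)+\frac{n\lambda}{64}Y(\nu)^2-7n\lambda L^2.\tag{10}$$

*Step 2: the estimation errors.* The true mean of a parent is the sum of those of its children. All terms of $\sum_I\varphi_I(k)\bar a_I$ therefore cancel, except $\sum_{s\le k-2}(k-s)(g_{s+1}-g_s)$. With $e_I=\hat a_I-\bar a_I$, this gives, for $k\ge1$,

$$\sum_{j=1}^kg_j-\hat G_k=(g_k-g_{k-1})+k(g_0-\hat g_\star)-\sum_I\varphi_I(k)e_I.$$

We bound the contributions of these three terms to $\mathbb E\sum_k\langle g_k-\hat g_k,x_k-v^*\rangle$. Summation by parts and Cauchy–Schwarz bound the first by $XY(\mathbf 1/N)$. The second is at most $n\delta_{t_m}LR\le ARL$.

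For the third, note that $|\varphi_I|\le5\cdot2^\ell$, that its total variation is at most $9\cdot2^\ell$, and that it changes only on $(s,s+5\cdot2^\ell]$. Item $I$ therefore contributes at most

$$9\cdot2^\ell\|e_I\|\max_{s\le k\le\min(n,\,s+5\cdot2^\ell)}\|x_k-x_s\|-\varphi_I(n)\langle e_I,x_s-v^*\rangle.$$

If $s+5\cdot2^\ell\le n$, then $\varphi_I(n)=s'-s$. The item's coin is independent of its replies, of the link outcomes of its poll and of $x_s$. So the last term has mean zero. At most three other items are polled on each level, and for these the last term is at most $5\cdot2^\ell R\|e_I\|$.

Split the items of a level into five classes according to $s/2^\ell$ modulo 5. By (8), the squared maxima sum to at most $10m^2\mathcal E(x)$. The replies are determined before their poll begins, so (2) and (8) give $\sum_I\mathbb E\|e_I\|^2\le2m^2\delta_{t_\ell}^2Y(\nu^\ell)^2$ on level $\ell$. By Cauchy–Schwarz, that level contributes at most $43m^2\gamma_\ell XY(\nu^\ell)$. Since $Y$ is concave,

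$$\mathbb E\sum_k\langle g_k-\hat g_k,x_k-v^*\rangle\le AXY(\nu)+ARL.\tag{11}$$

*Step 3: the recursion.* The choice of $\alpha$ and $\lambda$ ensures $AXY\le\frac\alpha2X^2+\frac{n\lambda}{64}Y^2$. Thus (9)–(11) yield
$$\mathbb E\operatorname{gap}(\bar w)\le\tfrac18\operatorname{gap}(w_0)+39RL\,A/n.$$
Monotonicity of $\delta_t$ gives $\sum_\ell\gamma_\ell\le\frac{2m}{\eta n}\int_0^K\delta_{\lfloor t\rfloor}\,dt$. Hence $A/n\le2^{-m}+86m^3\Gamma/(\eta4^m)$.

Starting from a gap of at most $RL$, the expected gap after stage $m$ is therefore at most $CRL(2^{-m}+m^3\Gamma/(\eta4^m))$. The last stage has $4^m>\kappa/28$, which proves (7). If $\kappa<28$, the bound is trivial. The statement about other members follows from $\operatorname{gap}\le RL$. □

We now specialize to the weight matrices of [1]. They are obtained from a symmetric doubly stochastic matrix by moving the weights of failed links to the diagonal.

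**Corollary 3.** *Assume A1, A2 and $\mu<1$. With packets of at most two vectors, every member can attain an expected gap of at most*

$$CRL\left(\frac1{\sqrt\kappa}+\frac{\ln(2N)\ln^3(2\kappa)}{(1-\mu)K}\right).$$

**Proof.** Flood the query for $u=\lfloor t/2\rfloor$ rounds. Then average the replies for $u$ rounds, with uninformed members starting from zero.

A product $\Pi$ of $u$ weight matrices satisfies $\mathbb E\|\Pi e_o-\mathbf 1/N\|^2\le\mu^u$, where $e_o$ is a coordinate vector ([1], proof of Proposition 3). The same holds for its transpose. An uninformed member has a zero entry in $\Pi e_o$. So the uninformed fraction and the $\ell_1$ error of the averaging weights each have root mean square at most $\sqrt N\mu^{u/2}$.

We may thus take $\delta_t=\min\{1,2\sqrt N\mu^{u/2}\}$, using $\omega=0$ when the minimum is 1. This gives $\Gamma\le C\ln(2N)/(1-\mu)$. Finally, the last flooding misses a given member with probability at most $\min\{1,N^2\mu^{\lfloor K/2\rfloor}\}\le C\ln(2N)/((1-\mu)K)$. □

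### 3.3. Choosing the number of communication cycles

By (7), the centralized rate $RL/\sqrt\kappa$ is reached once $\eta\ge\Gamma\ln^3(2\kappa)/\sqrt\kappa$. For bounded $\Gamma$, the required number of rounds per evaluation tends to zero. In (1), it is at least of order $\ln N/\ln(1/\mu)$ for every $\kappa$.

**Remark 1.** Proposition 2 counts evaluations per member. If the polls finish sending the query before any reply is sent, as in Corollary 3 and Section 5, the evaluations also fit a synchronized schedule like that of [1]. Give each step $12n$ computing slots, and assign to level $\ell$ the slots whose index is an odd multiple of $2^\ell$. The middle third of each polling period then has the $2n$ slots needed, and the other thirds carry the query and the replies. Only constants change. We make no such claim for general polls.

## 4. Optimality under independent link failures

Let $\mathcal V$ be the ball of radius $R/2$ about the origin. In a *linear-span algorithm* [4,5], each member keeps a subspace, initially $\{0\}$. Between rounds, it may add any number of oracle answers at points of this subspace. During a round, it may add the subspace of every neighbour joined to it by an open link. One member outputs a point of $\mathcal V$ from its subspace. Randomization is allowed.

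Let $\varepsilon^*(K)$ be the infimum, over such algorithms using $K$ rounds, of the worst expected gap over instances satisfying A1 in all dimensions.

### 4.1. A family of hard costs

A *word* $\mathcal W$ is a sequence of sets of members. A tour *follows* $\mathcal W$ if it visits these sets in order, at nondecreasing times. Let $\mathcal C(i,j)$ be the set of members $r$ such that some tour between times $i$ and $j$ follows $\mathcal W$, visits $r$, and follows $\mathcal W$ again.

**Lemma 4.** *Let $\mathcal W$ consist of $s\ge1$ sets, each with at least $N/3$ members. Let $0\le t\le K$, $\|a_r\|\le1$ and $\mathbb E\|P_{\mathcal C(0,t)}\bar a\|^2\le\frac34\|\bar a\|^2$. Then*
$$\varepsilon^*(K)\ge cRL\,\frac{\|\bar a\|(t+1)}{s^2K}.$$

**Proof.** Assume $\bar a\ne0$, and put $e=\bar a/\|\bar a\|$ and $\beta=\|\bar a\|/3$.

*The costs.* Form $n=(2s+1)M$ positions by repeating $M$ times the block consisting of $\mathcal W$, one free position and $\mathcal W$. At a free position $k$, let $a_{k,r}=a_r/3$ and $e_k=e$. At a position with set $S$, take the scalars $a_{k,r}=\beta N\mathbf 1_S(r)/|S|$ and $e_k=1$. In both cases, $\|a_{k,r}\|\le1$ and the mean over $r$ is $\beta e_k$.

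The variable is $v=(v_0,\dots,v_n)$, where $v_0\in\mathbb R$ and $v_k$ lies in the tensor product of the spaces of the first $k$ positions. Let $D_{k,r}v$ be the contraction of the last factor of $v_k-v_{k-1}\otimes e_k$ with $a_{k,r}$. Define

$$h_r(v)=\frac L3\Big[\Big(\sum_{k=1}^n\|D_{k,r}v\|^2\Big)^{1/2}-\frac\beta{\sqrt n}v_0\Big].$$

The stacked operator has norm at most 2, so A1 holds. Where the norm term vanishes, the oracle uses the subgradient zero for it.

Let $\mathbf e_k=e_1\otimes\dots\otimes e_k$, $\mathbf e_0=1$ and $\xi_k=\langle v_k,\mathbf e_k\rangle$. By convexity, the mean of the norm terms is at least $\beta(\sum_k(\xi_k-\xi_{k-1})^2)^{1/2}\ge\beta|\xi_n-\xi_0|/\sqrt n$. Comparing with the point $v_k=R\mathbf e_k/(2\sqrt{n+1})$ gives

$$\operatorname{gap}(v)\ge\frac{L\beta}{3\sqrt n}\Big(\frac R{2\sqrt{n+1}}-\xi_n\Big).\tag{12}$$

*What the members can know.* The $k$th component of any vector held by $r$ lies in the span of the products $a_{1,r_1}\otimes\dots\otimes a_{k,r_k}$ for which a tour has visited $r_1,\dots,r_k$ in order and then reached $r$. Communication preserves this property. So does an oracle call, because $D_{k,r}^TD_{k,r}$ only rescales products, removes their last factor or appends $a_{k,r}$.

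Let $U(i,j)=\operatorname{span}\{a_r:r\in\mathcal C(i,j)\}$. Dropping the scalar factors, the last component of the output lies in the sum $\mathcal U$ of the spaces $\bigotimes_{l=1}^MU(j'_{l-1},j'_l)$ over $0=j'_0\le\dots\le j'_M\le K$.

*The projection onto $\mathcal U$.* Let $\Delta(i,j)$ be the orthogonal complement of $U(i,j-1)$ in $U(i,j)$, with $U(i,i-1)=\{0\}$. Consider the spaces $\bigotimes_l\Delta(j_{l-1},j_l)$ for $0=j_0\le\dots\le j_M\le K$. They are mutually orthogonal, as one sees at the first index where two sequences differ.

Their sum contains $\mathcal U$. Indeed, one can expand a product from left to right, because $j_{l-1}\le j'_{l-1}$ implies
$$U(j'_{l-1},j'_l)\subseteq\bigoplus_{j_{l-1}\le j_l\le j'_l}\Delta(j_{l-1},j_l).$$

Let $f(i)$ be the expected squared length of the projection of $e$ onto $\Delta(0,i)$. Then $\sum_if(i)\le1$ and $\sum_{i\le t}f(i)\le3/4$. Disjoint time intervals are independent. So the expected squared length of the projection of $\mathbf e_n$ onto $\mathcal U$ is at most

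$$\sum_{i_1+\dots+i_M\le K}\prod_lf(i_l)\le2^{K/(t+1)}\Big(\sum_if(i)2^{-i/(t+1)}\Big)^M\le2^{K/(t+1)}(7/8)^M.$$

For $M=\lceil Cs(K+1)/(t+1)\rceil$ with $C$ large enough, this is at most $1/(4(n+1))$. Then $\mathbb E\xi_n\le R/(4\sqrt{n+1})$, and (12) gives an expected gap of at least $RL\beta/(12(n+1))$. □

It remains to find a short word that forces fast tours to pass close to one member. In the rest of the section, $\Xi$ denotes a factor at most $e^{C\sqrt{\ln N}}\ln^C(t+2)$, which may change between occurrences.

### 4.2. Sure connections and skeletons

We first separate the connections that can be relied upon from those that need luck. Consider a finite digraph with arc probabilities $p_e$, and fix $\theta\ge1$. A *hop* is the use of an arc $(u,v)$ in a round $i$. It leads from the *point* $(u,i-1)$ to the point $(v,i)$. For a set $\gamma$ of hops, let $p(\gamma)$ be the product of their probabilities.

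We define *sure* pairs of points $(a,i),(b,j)$ by induction on the duration $j-i\ge0$. A nonempty set of hops in distinct rounds of $(i,j]$ is a *skeleton* between these points if all its gaps are sure. The gaps run from $(a,i)$ to the first hop, between consecutive hops, and from the last hop to $(b,j)$, so they have shorter durations. The pair is sure if one of the following holds:

1. $a=b$.
2. A point at a time strictly between $i$ and $j$ splits it into two sure pairs.
3. $\sum\theta^{|\gamma|}p(\gamma)\ge1$, summed over the skeletons that are inclusion-minimal among the nonempty ones.

The empty set counts as a skeleton exactly when the pair is sure. From now on, *minimal* means inclusion-minimal among all skeletons. Sureness is transitive and invariant under time shifts. Let $d(a,b)$ be the least duration of a sure pair from $a$ to $b$.

For $1\le\zeta\le\theta$, give $\gamma$ the *weight* $\zeta^{|\gamma|}p(\gamma)$. Let $Z(a,b,\ell)$ be the total weight of the minimal skeletons from $(a,0)$ to $(b,\ell)$. The hops of a tour form a skeleton and hence contain a minimal one. So $Z(a,b,\ell)$ bounds the probability of a tour from $a$ to $b$ in $\ell$ rounds.

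**Lemma 5.**

*(a) The minimal skeletons between two points that have at least $k$ hops weigh at most $(\zeta/\theta)^k$ in total. In particular, $Z=1$ for sure pairs and $Z\le\zeta/\theta$ otherwise.*

*(b) Let $\gamma$ be minimal from $P$ to $P'$, and let $\gamma'$ be minimal from $P'$ to $P''$. Then $\gamma\cup\gamma'$ contains a minimal skeleton from $P$ to $P''$, consisting of an initial part of $\gamma$ and a final part of $\gamma'$.*

*(c) $Z(a,b,\ell)Z(b,c,\ell')\le Z(a,c,\ell+\ell')$. In particular, $Z$ is nondecreasing in the duration.*

*(d) If the arc probabilities are symmetric, so are $Z$ and $d$.*

**Proof.** Rule 3 shows that $\sum\theta^{|\gamma|}p(\gamma)\le1$ over the minimal skeletons of any pair. This gives (a).

For (b), the union is a skeleton by transitivity. Suppose a skeleton within it keeps a hop of $\gamma$ but omits an earlier one. Following it up to the kept hop and then continuing along $\gamma$ contradicts the minimality of $\gamma$. The argument for $\gamma'$ is symmetric.

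The part of a minimal skeleton lying between two of its hops or endpoints is itself minimal, since it could otherwise be replaced by a smaller set. So, for a given outcome of (b), the omitted parts of $\gamma$ and of $\gamma'$ each have total weight at most 1. This proves (c). Time reversal gives (d). □

We use the following theorem of Park and Pham [16]. Let $\mathcal F$ be an increasing family of subsets of a finite set, whose minimal members have at most $T$ elements. Suppose that $\sum_{S\in\mathcal S}\epsilon^{|S|}>1/2$ whenever every member of $\mathcal F$ contains a member of $\mathcal S$. Then a random set containing each element independently with probability $\min\{1,C_0\epsilon\ln(2T)\}$ lies in $\mathcal F$ with probability at least $1/2$. Here $C_0$ is absolute.

**Lemma 6.** *Suppose the digraph has $V$ vertices and all hops are independent. For $T\ge1$, there is an integer $M\le C\theta\ln^2(2VT)$ such that, with probability at least $0.99$, all pairs with $d(a,b)\le T$ are joined by tours within $MT$ rounds.*

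**Proof.** Consider a pair of points, with times in $[0,T]$, that is sure by rule 3. Draw $\gamma$ from the skeletons in that rule with probability proportional to $\theta^{|\gamma|}p(\gamma)$. If $\gamma$ contains a nonempty set $S$, its parts in the gaps of $S$ are minimal. Lemma 5(a) with $\zeta=\theta$ gives $\Pr(\gamma\supseteq S)\le\theta^{|S|}p(S)$.

Replace each hop by $\lceil\theta p_e/\epsilon\rceil$ copies, and choose a uniformly random copy of each hop of $\gamma$. A set $S$ of copies is now contained in the chosen set with probability at most $\epsilon^{|S|}$. By a union bound, the hypothesis of the Park–Pham theorem holds. Letting $\epsilon\to0$, some skeleton is open with probability at least $1/2$, provided each hop is open with probability at least $1-\exp(-C_0\theta p_e\ln(2T))$.

Now replace each round by a block of $M$ rounds, and call a hop open if its arc opens during the block. With the stated $M$, we can repeat the experiment independently until its failure probability is below $0.01/(V(T+1))^2$. With probability at least $0.99$, every pair covered by rule 3 then has an open skeleton. Induction on the duration joins all sure pairs by tours. □

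For an undirected network, we assign alternate rounds to the two directions of each link. This provides the required independence at the cost of a factor 2.

### 4.3. Locating the coordinator

We apply these notions to the given network, with

$$J=\big\lceil\sqrt{\log_2(400N)}\,\big\rceil,\qquad\Lambda=2^J,\qquad\zeta=1600J^2\Lambda,\qquad\theta=8\Lambda\zeta.$$

Then $\Lambda^J\ge400N$, while $\theta$ and $6^J$ are at most $\Xi$.

Fix $t\ge1$ and a set $\mathcal Y$ of members. Put $H_j=6^jt$ and

$$\Phi_j(r)=\sum_{y\in\mathcal Y}Z(r,y,H_j),\qquad\Psi_j(x)=\sum_{y\in\mathcal Y}Z(x,y,t+H_j).$$

We regard $\Phi_j(r)$ as the weight of the minimal skeletons from $(r,t)$ to the points $(y,t+H_j)$, counted separately for each $y$. Such a skeleton is *captured by $x$* if some final part of it, possibly empty, is a skeleton from $(x,0)$ to the same endpoint.

The next lemma says that when $x$ can make a round trip to $r$, the routes leaving $r$ mostly pass close to $x$.

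**Lemma 7.** *For $0\le j<J$, the part of $\Phi_j(r)$ captured by $x$ is at most $Z(r,x,3H_j)\Psi_j(x)$. With probability at least $0.99$, the uncaptured part is at most $\Phi_{j+1}(r)/(8\Lambda)$ for all $r\in\mathcal B_t(x)$ and all $j<J$.*

**Proof.** For a captured skeleton, take the shortest final part $\gamma''$ that is a skeleton from $(x,0)$. It is minimal, by the argument for Lemma 5(b). Let $z$ be the member at which its first hop starts, or $z=y$ if it is empty. Then $d(x,z)\le2H_j$. For given $y$ and $\gamma''$, the omitted initial parts weigh at most $Z(r,z,H_j)\le Z(r,x,3H_j)$, by Lemma 5(c),(d). Summation gives the first claim.

For the second, let $\sigma$ range over nonempty sets of hops in distinct rounds among $1,\dots,t$, and let $b(\sigma)$ be the member reached by the last hop. Let $A_j(\sigma)$ be the total weight, over $y\in\mathcal Y$, of the sets $\gamma''$ of hops after round $t$ such that $\sigma\cup\gamma''$ is a minimal skeleton from $(x,0)$ to $(y,t+H_j)$. Then
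$$\zeta\sum_\sigma p(\sigma)A_j(\sigma)\le\Psi_j(x).$$
Call $\sigma$ *bad* if, for some $j<J$,
$$A_j(\sigma)>\frac{Z(b(\sigma),x,t)\Psi_j(x)}{8J\Lambda}.$$
The probability that some bad $\sigma$ is open and is followed by a tour to $(x,t)$ is at most
$$\sum_{\sigma\text{ bad}}p(\sigma)Z(b(\sigma),x,t)\le8J^2\Lambda/\zeta=1/200.$$
The probability of an open minimal skeleton with more than $J$ hops from $(x,0)$ to some $(r,t)$ is at most $N\theta^{-J}\le1/400$. Exclude both events.

Let $r\in\mathcal B_t(x)$. The outward part of its round trip contains a minimal skeleton $\gamma_1$ from $(x,0)$ to $(r,t)$. This skeleton has at most $J$ nonempty initial parts $\sigma$. None is bad, because the round trip continues from each of them to $x$.

Apply Lemma 5(b) to $\gamma_1$ and an uncaptured skeleton. The result is $\sigma\cup\gamma''$, where $\sigma$ must be nonempty. As in the first paragraph, for given $\sigma$, $y$ and $\gamma''$ the omitted parts of the uncaptured skeletons weigh at most $Z(r,b(\sigma),3H_j)$. The uncaptured weight is therefore at most

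$$\sum_\sigma Z(r,b(\sigma),3H_j)A_j(\sigma)\le\frac1{8J\Lambda}\sum_\sigma Z(r,b(\sigma),3H_j)Z(b(\sigma),x,t)\Psi_j(x)\le\frac{\Phi_{j+1}(r)}{8\Lambda},$$

where the sums run over these initial parts. The last step uses Lemma 5(c) and $4H_j+2t\le H_{j+1}$. □

Say that $u$ *covers* a set $S$ in time $t$ if $\Pr(\mathcal B_t(u)\cap S\ne\emptyset)>0.1$.

**Lemma 8.** *For each $t\ge1$, there is a list of $s_0\le CJ^6$ sets, each with at least $N/2$ members, such that the members covering all of them in time $t$ have mutual distances $d$ at most $\Xi t$. The number $s_0$ depends only on $N$.*

**Proof.** *Step 1: reduction to few clusters.* Let $\mathcal Y$ contain all members. Since $1\le\Phi_j(r)\le N$, each $r$ has an index $j_r<J$ with $\Phi_{j_r+1}(r)\le\Lambda\Phi_{j_r}(r)$. Let the *territory* of $x$ consist of those $r$ for which $x$ captures at least $7/8$ of $\Phi_{j_r}(r)$. By Lemma 7, $x$ does not cover the complement of its territory.

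Put $H=6^Jt$. We partition the members into at most $J^2$ families of clusters. Each cluster has radius at most $J^2H$, and clusters in one family are more than $H$ apart. To form a family, grow a ball among the available members in increments of $H$, until the next increment would at most double its size. Make the ball a cluster, defer that next layer to later families, and repeat. Each family takes at least half of the unassigned members.

The territory of a cluster is the union of its members' territories. Skeletons with more than $J$ hops contribute at most $N(\zeta/\theta)^J\le1/8$ to $\Phi_{j_r}(r)$. A skeleton captured by $x$ has its endpoint, or the start of a hop, within distance $H/3$ of $x$. So a skeleton with at most $J$ hops is captured by members of at most $J+1$ clusters of one family. It follows that each $r$ lies in at most $\frac43(J+1)\le2J$ cluster territories of that family.

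Hence at most $8J$ clusters of a family have territories larger than $N/4$. Call them *exceptional*. The others can be greedily divided into at most $8J+1$ groups, each with total territory at most $N/2$. List the complement of the territory of each group. A member covering all listed sets must lie in one of at most $8J^3$ exceptional clusters.

*Step 2: comparison of two clusters.* By Lemma 6, there is $t_1\le\Xi t$ with the following property. If a member covers $S$ in time $t$, then the round-trip set $\mathcal B_{t_1}$ of its cluster centre meets $S$ with probability greater than $0.09$.

Now use $t_1$ in place of $t$. Let $x,x'$ be centres of exceptional clusters with $d(x,x')>6^Jt_1$, and put
$$f_j(r)=Z(r,x,H_j)+Z(r,x',H_j).$$
Call $r$ *remote* if $f_0(r)<1/(200N)$. For any other $r$, choose $j<J$ with $f_{j+1}(r)\le\Lambda f_j(r)$. This is possible because $f_J(r)\le2$.

Let $S$ contain the remote members and those with $Z(r,x',H_j)\ge f_j(r)/2$. Define $S'$ with $x$ and $x'$ exchanged. Then $S\cup S'$ contains every member.

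Apply Lemma 7 with $\mathcal Y=\{x'\}$. Here $\Psi_j(x)\le\zeta/\theta=1/(8\Lambda)$. With probability at least $0.99$, every non-remote $r\in\mathcal B_{t_1}(x)$ therefore satisfies
$$Z(r,x',H_j)\le\frac{2f_{j+1}(r)}{8\Lambda}\le\frac{f_j(r)}4,$$
so $r\notin S$. The probability that $\mathcal B_{t_1}(x)$ contains a remote member is at most $1/200$. Thus no member of the cluster of $x$ covers $S$ in time $t$. The same holds for $x'$ and $S'$.

For each such pair, add the larger of $S$ and $S'$ to the list. This eliminates one of the two clusters. The surviving centres are within $6^Jt_1\le\Xi t$ of each other. Finally, pad the list with copies of the full set of members. □

**Lemma 9.** *For each $t\ge1$, there are a set $Q_t$ of members and a word $\mathcal W$ of at most $\Xi$ sets, each with at least $N/2$ members, such that:*

*(a) with probability at least $0.9$, every tour that follows $\mathcal W$ within $t$ rounds meets $Q_t$;*

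*(b) with probability at least $0.99$, all ordered pairs in $Q_t$ are joined by tours within $\Xi t$ rounds;*

*(c) $Q_t$ contains every $o$ with $\delta_t^*(o)\le1/5$.*

**Proof.** Let $k=\lceil\log_2(10N^2)\rceil$ and $s=(2k+1)s_0$. Take the list of Lemma 8 for time $2t_2$, where $t\le t_2\le\Xi t$ is fixed below and depends only on $t$ and $N$. Let $Q_t$ consist of the members covering all listed sets in time $2t_2$. Let $\mathcal W=(S_1,\dots,S_s)$ be the list repeated $2k+1$ times.

Part (b) follows from Lemmas 8 and 6. For (c), take $a_r=\mathbf 1_S(r)$ in (3), for a listed set $S$. This shows that $\mathcal B_t(o)$ misses $S$ with probability at most $4\delta_t^*(o)^2<0.9$.

For (a), form a digraph with vertices $(u,l)$, where $u\notin Q_t$ and $0\le l\le s$. Each layer $l$ contains a copy of the links outside $Q_t$. There is also an arc of probability 1 from $(u,l)$ to $(u,l+1)$ whenever $u\in S_{l+1}$. Define skeletons on this digraph with threshold parameter 2.

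A tour that follows $\mathcal W$ and avoids $Q_t$ gives a path of duration $t+s$ from layer 0 to layer $s$. Here a link crossed in round $i$ and layer $l$ is placed in round $i+l$. The link hops of such a path come from distinct original rounds. So, by Lemma 5(a), the probability that one of these paths contains a minimal skeleton between its endpoints with more than $k$ hops is at most $N^22^{-k}\le0.1$.

It suffices to show that no skeleton of this duration from layer 0 to layer $s$ has at most $k$ hops. If one did, one of its sure gaps would advance at least $s_0$ layers, say from member $u$ to member $v$. The network can simulate independent hops on the layered digraph by giving each layer and direction its own rounds. Lemma 6 then fixes $t_2\le\Xi t$ such that, with probability at least $0.99$, a tour from $u$ to $v$ visits all listed sets within $t_2$ rounds.

By time reversal, a tour returns from $v$ to $u$ in the next $t_2$ rounds with probability at least $0.99$. Hence $u\in Q_t$, a contradiction. □

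### 4.4. The minimax error

**Theorem 10.** *For every network satisfying A2 and every $K\ge1$, the minimax error of linear-span algorithms under A1, with unrestricted dimension and packet length, satisfies*

$$\frac{RL}{e^{C\sqrt{\ln N}}\ln^C(K+2)}\,\frac{\Gamma^*(K)}K\ \le\ \varepsilon^*(K)\ \le\ CRL\ln^3(K+2)\,\frac{\Gamma^*(K)}K.$$

*The upper bound is attained at the coordinator with at most $\lceil(K/\Gamma^*(K))^2\rceil$ subgradient evaluations per member.*

**Proof.** Started at the origin, the algorithm of Section 3 is a linear-span algorithm. Also $\Gamma^*(K)\ge\min_o\delta_0^*(o)\ge1/2$. Proposition 2 with the best coordinator and polls gives the upper bound.

For the lower bound, put $\varepsilon=\varepsilon^*(K)/(RL)$ and evaluate all factors $\Xi$ at $t=K$. Applying Lemma 4 to two disjoint sets, with $t=0$ and $a_r=1$, gives $\varepsilon K\ge c$.

*Step 1: from a large polling error to hard replies.* Let $q=\lceil\log_2(50K^2)\rceil$, and suppose that $\delta=\delta^*_{q\tau}(o)\ge1/(5K)$. We claim that there are vectors with $\|a_r\|\le1$ and

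$$\|\bar a\|^2\ge\delta^2/2,\qquad\mathbb E\|P_{\mathcal B_\tau(o)}\bar a\|^2\le\|\bar a\|^2/2.\tag{13}$$

Take a maximizer in (3), and divide the rounds into $q$ windows of length $\tau$. Let $z_j\le1$ be the squared distance from its mean to the span of the replies in the round-trip sets of the first $j$ windows. Then $z_j$ is nonincreasing and $\mathbb Ez_q\ge\delta^2$.

Suppose that, after every history with $z_j\ge\delta^2/2$, the conditional mean of $z_{j+1}$ were below $z_j/2$. Then $\mathbb E[z_j\mathbf 1_{\{z_j\ge\delta^2/2\}}]\le2^{-j}$ by induction. This would give $\mathbb Ez_q<\delta^2/2+2^{-q}\le\delta^2$.

So some history has $z_j\ge\delta^2/2$ and a conditional mean of $z_{j+1}$ of at least $z_j/2$. Projecting all replies onto the orthogonal complement of the span observed in that history gives (13).

*Step 2: one time scale.* Let $1\le t\le K$ and $o\in Q_t$. If $Q_t$ is empty, let $o$ be arbitrary. Let $t'\le\Xi t$ be the time in Lemma 9(b), and put $\tau=t+2t'$. By Lemma 9(a),(b), we have $\mathcal C(t',t'+t)\subseteq\mathcal B_\tau(o)$ with probability at least $3/4$.

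Vectors satisfying (13) therefore satisfy the hypothesis of Lemma 4. Using the monotonicity of $\delta^*$, we obtain an integer $\Theta\le\Xi$, independent of $t$ and $o$, such that

$$\delta^*_{\Theta t}(o)\le\max\Big\{\frac1{5K},\frac{\Theta\varepsilon K}t\Big\}.\tag{14}$$

*Step 3: one coordinator for all scales.* Let $t_0=\lceil5\Theta\varepsilon K\rceil$. If $t_0>K$, then $\varepsilon>1/(5\Theta)$, and the claim follows from $\Gamma^*(K)\le K$.

Otherwise, choose $o$ as in Step 2 for $t=t_0$. By (14), $\delta^*_{\Theta t_0}(o)\le1/5$. Lemma 9(c) places this same member in $Q_t$ for every $t\ge\Theta t_0$. So (14) holds for it whenever $\Theta t_0\le t\le K$. Summing, and using $\varepsilon K\ge c$, we get

$$\Gamma^*(K)\le\Theta^2t_0+\Theta+\Theta^2\varepsilon K(1+\ln K)\le\Xi\varepsilon K.\qquad\square$$

## 5. Illustrative example

Consider a star whose links are open with probability $p$, with the centre as coordinator. Spend $u=\lfloor t/2\rfloor\ge1$ rounds on the query and $u$ rounds on the replies. Each leaf then answers independently with probability $y=(1-(1-p)^u)^2$.

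Give each received reply the coefficient $1/(Ny)$, and the centre's own reply $1/N$. The squared error is at most $(1-y)/(Ny)$. Using $\omega=0$ when this exceeds 1, and summing over $t$, gives

$$\Gamma\le C\Big(1+\frac{\ln(2N)}{p\sqrt N}\Big).$$

For $p=\ln(2N)/\sqrt N$ and large $N$, the bound (7) thus has no network factor at all. Yet a given leaf waits $\sqrt N/\ln(2N)$ rounds on average for a single delivery, so a scheme that collects every reply in each iteration pays at least this much per iteration. The spectral factor $(1-\mu)^{-1}$ is larger still, of order at least $N/p$, because some link has weight at most $1/(N-1)$. The gain is the network counterpart of the gain from minibatches in variance reduction [11].

## 6. Conclusion

We have shown that the error of polls from one well-chosen member determines the best linear-span rate of Euclidean nonsmooth convex optimization, in unrestricted dimension, on every network with independent link failures. The characterization holds up to a factor $e^{O(\sqrt{\ln N})}\ln^{O(1)}(K+2)$. Reducing this factor to a polylogarithm, realizing the best polls with short packets, and treating other norms remain open.
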